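\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\casc}{\textsc{Cascade}}
\newcommand{\bal}{\textsc{Balance}}
\newcommand{\thin}{\textsc{Thin}}

\title{Achieving Anytime Fairness in Adversarial Contextual Bandits\\ at No Cost in Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial contextual bandits in which fairness is required of the actions actually taken, after every round. There are $k$ arms, $N$ experts, and $m$ linear constraints that the admissible policies satisfy in expectation in each round. The constraints may change over time, concern overlapping groups, and be equalities. We give an algorithm with regret $O(\sqrt{kT\log N})$, the rate of \textsc{Exp4}, whose realized violation is $O(\sqrt{\log(mt)\log\log t})$ at all times $t$ with high probability. Independent sampling incurs a violation of order $\sqrt t$, and order $\sqrt{\log t}$ is unavoidable even when the rewards are known. The result rests on a structural theorem: an adversarial bandit algorithm can be arranged in $O(\log\log T)$ layers, none of which learns from its own actions, at a constant-factor loss in regret. This number of layers is optimal. Finally, we determine the cost of fairness when policies are fair only on average over random contexts, as with statistical parity. There, a tolerance of $\alpha$ adds $T/\alpha$ to the optimal regret, up to logarithmic factors.
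\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a decision maker repeatedly selects among $k$ arms and sees only the rewards of what was selected. When pulls are opportunities given to people, the selection is often subject to fairness constraints. Such a constraint can be read in two ways. It holds \emph{ex ante} if the lottery used in each round satisfies it \cite{celis,chen}. It holds \emph{at all times} if the realized pulls satisfy it, up to a small tolerance, whenever someone counts them.

Patil, Ghalme, Nair and Narahari \cite{patil} argued for the second reading and achieved it for fixed per-arm quotas in stochastic bandits. They left the treatment of richer notions, such as statistical parity, for future work. In this paper we ask how general the phenomenon is. Can every linear constraint that holds ex ante be made to hold at all times, without giving up regret?

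For a concrete case, consider a platform that selects one applicant from a new pool each day. It promises that each of many overlapping groups will be selected in proportion to its share of the pools. A fair lottery keeps this promise in expectation, but after $t$ days the counts are off by about $\sqrt t$. The platform cannot build a safety margin, since a surplus for one group is a deficit for its complement.

If there were nothing to learn, online discrepancy minimization would solve the problem. It correlates the draws so that the error is polylogarithmic \cite{als,krr,adenali}. Those guarantees require the lotteries to be independent of the earlier draws, and an adaptively chosen input can force an error of $\sqrt t$ \cite{spencer}. Bandit feedback creates exactly this dependence: the draws determine what is observed, and the observations determine the next lotteries. Learning only from separate exploration rounds removes the dependence but raises the regret to $T^{2/3}$.

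\textbf{Our contributions:} Section~\ref{sec:model} defines the problem for bandits with expert advice, allowing sleeping arms and several pulls per round. Section~\ref{sec:framework} presents a meta-algorithm, \casc, that removes the dependence and keeps the $\sqrt T$ regret (Theorem~\ref{thm:cascade}). It assigns rounds at random to $O(\log\log T)$ layers, and each layer is trained only on the rounds of the next rarer layer. The procedure that turns lotteries into actions is a black box, and each copy of it receives an input that is independent of its own randomness.

With a suitable black box we obtain our main result (Theorem~\ref{thm:fair}). The regret is that of \textsc{Exp4} up to an absolute constant, and all constraints hold at all times within $O(\sqrt{\log(mt)\log\log t})$. The algorithm needs neither the horizon nor a strictly feasible policy. The tolerance is optimal up to the factor $\sqrt{\log\log t}$, and the number of layers is optimal up to a constant (Theorem~\ref{thm:depth}).

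Section~\ref{sec:cost} turns to policies that are fair only on average over a population. Fairness at all times then has a cost, and we determine it up to logarithmic factors (Theorems~\ref{thm:avg} and~\ref{thm:avglower}).

\section{The Model}\label{sec:model}

\subsection{The Problem}

There are $k\ge2$ arms, $N\ge2$ experts and $m\geq 1$ constraints. At most $n\le k$ arms are pulled in a round, and $n=1$ is the usual bandit problem. The data $Z_t$ of round $t$ consist of:
\begin{itemize}
\item a nonempty family $\cA_t$ of \emph{actions}, each a set of at most $n$ arms;
\item a distribution $\pi^e_t$ on $\cA_t$ for each expert $e\in[N]$;
\item an \emph{impact vector} $c_t(a)\in\mathbb R^m$ with $\|c_t(a)\|_2\le1$ for each $a\in\cA_t$;
\item a reward $y_t(i)\in[0,1]$ for each arm $i$.
\end{itemize}
The algorithm sees the first three items and chooses $a_t\in\cA_t$. It earns $y_t(a_t)=\sum_{i\in a_t}y_t(i)$ and observes $y_t(i)$ for $i\in a_t$. The $Z_t$ are independent of one another and of the algorithm's coins, with arbitrary unknown laws. In particular, they may be any sequence fixed in advance by an oblivious adversary.

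A \emph{lottery} is a distribution $p$ on $\cA_t$. We write $y_t(p)$ and $c_t(p)$ for averages under $p$, and $p[i]=\sum_{a\ni i}p(a)$ for the probability of pulling arm $i$. Thus $\sum_ip[i]\le n$. The algorithm is given a nonempty closed convex set $\cQ$ of distributions on $[N]$, the \emph{admissible mixtures}. A mixture $U$ proposes the lottery $\pi_t^U=\sum_eU(e)\pi^e_t$.

\subsection{Notion of Fairness}

We first state the ex-ante notions and then the notion that we want to guarantee. Vector inequalities are coordinatewise.

\begin{definition}
The set $\cQ$ is \emph{roundwise fair} if $c_t(\pi^U_t)\le0$ for all $t$ and all $U\in\cQ$. It is \emph{roundwise balanced} if equality always holds. It is \emph{balanced on average} if $\E\,c_t(\pi_t^U)=0$ for all $t$ and all $U\in\cQ$.
\end{definition}

\begin{definition}
Let $I_t=\sum_{s\le t}c_s(a_s)$. Given tolerances $\alpha=(\alpha_t)$, a run is \emph{$\alpha$-fair} if every coordinate of $I_t$ is at most $\alpha_t$ for every $t$. It is \emph{$\alpha$-balanced} if $\|I_t\|_\infty\le\alpha_t$ for every $t$.
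\end{definition}

In the following examples $n=1$, and each person belongs to at most $d$ of arbitrarily many groups. A tolerance $\alpha_t$ corresponds to $\alpha_t\sqrt{2d}$ people.

\emph{Quotas.} One user arrives per round, and arm $i$ must be shown in at least a fraction $r_i$ of the visits of every group $G$. Coordinate $(G,i)$ of $c_t(a)$ is $\one\{\text{user}\in G\}(r_i-\one\{a=\{i\}\})/\sqrt{2d}$. With a single group this is the constraint of \cite{patil}. Upper bounds, personalized quotas and groups of arms \cite{celis} are encoded similarly.

\emph{Proportional selection.} The arms are applicants with membership vectors $x_{t,i}\in\{0,1\}^m$, whose average over the pool is $\bar x_t$. Take $c_t(\{i\})=(x_{t,i}-\bar x_t)/\sqrt{2d}$. Proportional lotteries are roundwise balanced.

\emph{Statistical parity.} Individuals arrive i.i.d., with membership vector $x_t$ of known mean $\bar x$. Acceptance has impact $(x_t-\bar x)/\sqrt{2d}$ and rejection has impact $0$. A classifier satisfies statistical parity for all groups exactly when it is balanced on average.

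\subsection{Notion of Regret}

\begin{definition}
The regret after $T$ rounds is
\[
\cR(T)=\max_{U\in\cQ}\ \E\sum_{t\le T}\big(y_t(\pi^U_t)-y_t(a_t)\big).
\]
\end{definition}

Like the $r$-Regret of \cite{patil}, this compares the algorithm with the best fair policy. The comparator only has to be fair ex ante. For $n=1$ and no constraints, \textsc{Exp4} has regret $O(\sqrt{kT\ln N})$ \cite{auer}. For $N\geq k$ and large $T$ this is optimal up to a factor $\sqrt{\ln k}$ \cite{seldin}.

\section{A Framework for Anytime-Fair Algorithms}\label{sec:framework}

A \emph{sampler} is a randomized procedure with an internal state. In each call it receives $(\cA,c,p)$, where $p$ is a lottery. It returns an action $a\in\cA$ and a weight $W\ge0$.

\begin{definition}\label{def:sampler}
A sampler is \emph{valid with loss $\rho$} if the following hold for every call and every $b\in\cA$.
\begin{enumerate}
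\item[(S1)] Given the input and the current state, $\E[W\one\{a=b\}]=p(b)$.
\item[(S2)] If the whole input sequence is fixed in advance, then, averaging over all of the sampler's randomness,
$\E[W^2\one\{a=b\}]\le2p(b)$ and $\Prb(a=b)\ge(1-\rho)p(b)$.
\end{enumerate}
\end{definition}

Condition (S2) promises nothing for inputs that depend on earlier outputs. The meta-algorithm never supplies such inputs.

It works in epochs. For $H=1,2,4,\dots$, an epoch consists of rounds $H,\dots,2H-1$. For $j\ge0$ set
\[
\varepsilon=\sqrt{\frac{n\ln N}{kH}},\qquad
w_j=2^{-(6/5)^j},\qquad
\beta_j=\frac{\varepsilon}{\sqrt{w_j}},\qquad
\eta_j=\frac{\beta_{j+1}}{2n}.
\]
Set $\lambda_0=0$ and $\lambda_j=4w_{j-1}/w_j$ for $j\geq1$. Let $J$ be the least positive integer with $w_{J-1}\le4k\varepsilon/n$, and put $\gamma_j=w_j/(w_0+\dots+w_J)$. At most
\[
M_t=3+\log_{6/5}\log_2(2t)
\]
layers $j=0,\dots,J$ are used up to round $t$. Let $Q^\circ$ be the element of $\cQ$ with maximum entropy.

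\begin{algo}[\casc]
Keep an independent copy of the sampler for each layer $j$. These copies are never restarted. At the start of each epoch set $Q^0=\dots=Q^J=Q^\circ$. In round $t$, write $p^j_t=\pi_t^{Q^j}$ for the current lottery of layer $j$, and do the following.
\begin{enumerate}
\item Draw a fresh label $L_t$ with $\Prb(L_t=j)=\gamma_j$.
\item Give $(\cA_t,c_t,p_t^{L_t})$ to copy $L_t$, receive $(a_t,W_t)$, and play $a_t$.
\item If $L_t=j+1$ for some $j\ge0$, update layer $j$ as follows. For each arm $i$ let
\[
\hat y_t(i)=\frac{W_t\,y_t(i)\one\{i\in a_t\}}{p_t^{j+1}[i]+\beta_{j+1}},\qquad
h_t(i)=\hat y_t(i)+\frac{\lambda_j\beta_j}{p^j_t[i]+\beta_j}.
\]
Let $\widetilde Q(e)\propto Q^j(e)\big(1+\eta_j\sum_i\pi^e_t[i]h_t(i)\big)$, and replace $Q^j$ by $\arg\min_{Q\in\cQ}\KL(Q\,\|\,\widetilde Q)$.
\end{enumerate}
\end{algo}

The second term of $h_t$ rewards layer $j$ for trying arms that it rarely pulls. Layer $j$ never sees the results of this exploration. They go to layer $j-1$, which plays more often.

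\begin{theorem}\label{thm:cascade}
In \casc, the trajectory of $Q^j$ is determined by the labels, the data of the rounds with label greater than $j$, and the randomness of the copies with index greater than $j$. There is an absolute constant $C$ such that, for every valid sampler with loss $\rho$ and every $T$,
\[
\cR(T)\le C\sqrt{nkT\ln N}+\rho nT.
\]
\end{theorem}

We next build a valid sampler that controls the realized impacts. It uses the Gaussian triplet walk of Aden-Ali \cite{adenali}, run at several scales.

\textbf{The signer.} A signer of scale $\sigma\ge1$ holds three vectors $Y^1,Y^2,Y^3$. Initially they are independent with law $\mathcal N(0,\sigma^2\mathrm{Id}_m)$, whose density we call $\varphi$. On input $v$ with $\|v\|_2\le1$, it sets
\[
q_\ell^\pm=\tfrac13\min\{1,\varphi(Y^\ell\pm v)/\varphi(Y^\ell)\},\qquad \mu=\sum_{\ell=1}^3(q_\ell^+-q_\ell^-).
\]
It draws $d_1,d_2,d_3\in\{-1,0,1\}$ such that $\Prb(d_\ell=\pm1)=q_\ell^\pm$ and $s=d_1+d_2+d_3\in\{-1,1\}$. Lemma~\ref{lem:signer} shows that this is possible. It then adds $d_\ell v$ to $Y^\ell$, and returns the sign $s$ and the factor $\omega=1/(1+s\mu)$.

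\begin{algo}[\bal]
Keep an independent signer of scale $\sigma_r=8\cdot2^{r/2}$ for each level $r\ge1$. In the $\tau$-th call, with input $(\cA,c,p)$, let $R=\lceil\log_2(|\cA|\tau^2)\rceil$ and set $W(b)=1$ for all $b\in\cA$.
\begin{enumerate}
\item Partition $[0,1)$ into intervals of lengths $p(b)$, and lay down a grid of spacing $2^{-R}$ with a fresh uniform shift. Let $x(b)$ be $2^{-R}$ times the number of grid points in the interval of $b$.
\item For $r=R,\dots,1$, pair up by a fixed rule the actions $b$ for which $2^rx(b)$ is odd. For each pair $(b,b')$ in turn, give $(c(b)-c(b'))/2$ to signer $r$ and receive $(s,\omega)$. Add $s2^{-r}$ to $x(b)$, subtract it from $x(b')$, and multiply both $W(b)$ and $W(b')$ by $\omega$.
\item Return the action $a$ with $x(a)=1$, and the weight $W(a)$.
\end{enumerate}
\end{algo}

Before level $r$, the vector $x$ is a distribution with entries in $2^{-r}\mathbb Z$. Hence the number of odd entries is even, and $x$ ends as a point mass.

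\begin{theorem}\label{thm:fair}
\casc\ with \bal\ satisfies $\cR(T)\le C\sqrt{nkT\ln N}$ for every $T$. Moreover, the deviation $D_t=\sum_{s\le t}\big(c_s(a_s)-c_s(p_s^{L_s})\big)$ satisfies
\begin{equation}\label{eq:subg}
\E\,e^{\ip{\theta}{D_t}}\le\exp\big(5000\,M_t\|\theta\|_2^2\big)\qquad\text{for all $t$ and all $\theta\in\mathbb R^m$.}
\end{equation}
For $\delta\in(0,1)$ let $\alpha_t=150\sqrt{M_t\ln(4mt^2/\delta)}$. If $\cQ$ is roundwise fair, the entire infinite run is $\alpha$-fair with probability at least $1-\delta$. If $\cQ$ is roundwise balanced, the run is $\alpha$-balanced with that probability.
\end{theorem}

A round takes time polynomial in $N,k,m,|\cA_t|$ and $\log t$, plus one entropy projection onto $\cQ$.

The tolerance is nearly optimal. Kulkarni, Reis and Rothvoss \cite[Theorem 4]{krr} give an oblivious adversary that produces unit vectors $v_1,\dots,v_T\in\mathbb R^2$ for which every online signing has, with probability $1-o(1)$, a prefix sum of norm $\Omega(\sqrt{\log T})$. This is a roundwise balanced instance with two arms, impacts $\pm v_t$ and uniform advice. The same instance shows that the adversary must be oblivious: choosing $v_t\perp I_{t-1}$ forces $\|I_T\|_2=\sqrt T$.

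The number of layers is also optimal. Call an algorithm \emph{$M$-layered} if its rounds receive independent labels in $\{0,\dots,M-1\}$, drawn without regard to the rewards, and an action with label $j$ depends on rewards only through rounds with label greater than $j$.

\begin{theorem}\label{thm:depth}
Suppose that an $M$-layered algorithm has regret at most $\cR$ at time $T$ on every two-armed Bernoulli instance. Then $(16\cR+1)^{2-2^{1-M}}\ge T$. In particular, $\cR=O(\sqrt T)$ requires $M\ge\log_2\log_2T-O(1)$.
\end{theorem}

\section{Cost of Fairness}\label{sec:cost}

By Theorem~\ref{thm:fair}, passing from roundwise fairness to fairness at all times changes the regret bound only by a constant factor. If $\cQ$ is merely balanced on average, the arrivals themselves fluctuate by $\sqrt t$, and the algorithm must sometimes depart from its lottery. We assume here that each $\cA_t$ contains a \emph{neutral} action of impact $0$, such as rejection in the parity example.

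\begin{algo}[\thin, with parameters $\rho$ and $B$]
Keep the sum $u$ of the impacts of the actions returned so far. On input $(\cA,c,p)$, draw $b\sim p$ and let
\[
q=1-\frac\rho2\Big(1+\operatorname{clip}\big(\ip{u}{c(b)}/B\big)\Big),
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$. With probability $q$ return $b$ and $W=1/q$. Otherwise return a neutral action and $W=0$.
\end{algo}

\begin{theorem}\label{thm:avg}
Let $\cQ$ be balanced on average, and suppose that neutral actions exist. Fix $T$, $\delta\in(0,1)$ and $\rho\in(0,1/2]$, and let $B=(8/\rho)\ln(6mTM_T/\delta)$. Then \casc\ with \thin\ satisfies
\[
\cR(T)\le C\sqrt{nkT\ln N}+\rho nT,\qquad
\Prb\Big(\max_{t\le T}\|I_t\|_\infty\le M_TB\Big)\ge1-\delta.
\]
\end{theorem}

\begin{theorem}\label{thm:avglower}
There is an instance satisfying the assumptions of Theorem~\ref{thm:avg}, with $k=N=2$, $n=m=1$ and known rewards, for which the following holds. If $1\le\alpha\le\sqrt T/4$, every algorithm with $\Prb(\max_{t\le T}|I_t|\le\alpha)\ge1/2$ has $\cR(T)\ge T/(12\alpha)$.
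\end{theorem}

Take $n=1$ and $N\ge k$. Together with the lower bound of \cite{seldin}, these theorems show that the optimal regret at tolerance $\alpha\ge1$ is $\min\{T,\sqrt{kT\ln N}+T/\alpha\}$, up to factors logarithmic in $k,m,T$ and $1/\delta$. Thus $\sqrt T$ regret is compatible with polylogarithmic tolerance for roundwise constraints, while for population constraints it can require tolerance of order $\sqrt T$.

\section{Proof of Theoretical Results}

Let $\cG_j$ be the $\sigma$-field generated by all data, all labels, and all randomness of the copies with index greater than $j$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:cascade}}

Apart from resets, $Q^j$ changes only in rounds with label $j+1$. The update uses that round's data, $Q^j$, $Q^{j+1}$, and the output of copy $j+1$. That copy is called only in rounds with label $j+1$. Finitely many layers are used up to any given time, so the first claim follows by downward induction on $j$. Consequently, given $\cG_j$, the input sequence of copy $j$ is fixed and its randomness has its original law. We may therefore apply (S2) to copy $j$ conditionally on $\cG_j$.

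Fix $U\in\cQ$ and an epoch with $H\le T$. Sums over $t$ below range over the rounds of this epoch that are at most $T$. Define
\[
R_j=\E\sum_t\big(y_t(\pi^U_t)-y_t(p^j_t)\big),\qquad
V_j=\E\sum_t\sum_i\pi^U_t[i]\,\frac{\beta_j}{p^j_t[i]+\beta_j}.
\]
Here $R_j$ is the regret of the lotteries of layer $j$, and $V_j$ measures how poorly they cover $U$. Both are at most $nH$. The following lemma says that layer $j$ is charged for poor coverage by layer $j+1$ and credited for its own poor coverage.

\begin{lemma}\label{lem:layer}
For $0\le j<J$,
\[
R_j\le\frac{2n\ln N}{\gamma_{j+1}\beta_{j+1}}+\lambda_jk\beta_jH+2V_{j+1}-\frac{\lambda_j}2V_j .
\]
\end{lemma}

By (S2), and since $L_t$ is independent of $(Z_t,p^j_t)$,
\[
\E[\one\{L_t=j\}y_t(a_t)]\ge(1-\rho)\gamma_j\E\,y_t(p^j_t).
\]
So the regret of the epoch against $U$ is at most $\sum_{j\le J}\gamma_jR_j$, plus $\rho n$ per round.

Multiply Lemma~\ref{lem:layer} by $\gamma_j$ and sum over $j<J$. Since $\gamma_j\lambda_j/2=2\gamma_{j-1}$ for $j\ge1$, the coverage terms telescope to $2\gamma_{J-1}V_J$. Put
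\[
\Lambda=\sqrt{nkH\ln N}=k\varepsilon H=\frac{n\ln N}{\varepsilon}.
\]
We have $\gamma_j\le2w_j$ because $w_0=1/2$, and we have $w_j/\sqrt{w_{j+1}}=w_j^{2/5}$. Hence
\begin{gather*}
\gamma_j\frac{2n\ln N}{\gamma_{j+1}\beta_{j+1}}=2w_j^{2/5}\Lambda,\qquad
\gamma_j\lambda_jk\beta_jH\le8w_{j-1}^{2/5}\Lambda\quad(j\ge1),\\
2\gamma_{J-1}V_J+\gamma_JR_J\le6w_{J-1}nH\le24\Lambda .
\end{gather*}
Therefore $\sum_j\gamma_jR_j\le\big(24+10\sum_{j\ge0}w_j^{2/5}\big)\Lambda$, and the series converges. Summing over the powers of two $H\le T$ proves the theorem. \hfill$\Box$

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
We use the Pythagorean inequality for entropy projections: if $Q'$ is the projection of $\widetilde Q$ onto $\cQ$, then $\KL(U\|Q')\le\KL(U\|\widetilde Q)$ \cite{csiszar}. Since $Q^\circ$ is the projection of the uniform distribution, $\KL(U\|Q^\circ)\le\ln N$.

Consider an update of layer $j$ from $Q$ to $Q'$, and write $G(e)=\sum_i\pi^e_t[i]h_t(i)\ge0$. Using $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, we get
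\begin{align*}
\KL(U\|Q)-\KL(U\|Q')&\ge\sum_eU(e)\ln(1+\eta_jG(e))-\ln(1+\eta_j\ip QG)\\
&\ge\eta_j\ip{U-Q}{G}-\frac{\eta_j^2}2\sum_eU(e)G(e)^2.
\end{align*}
By Cauchy--Schwarz, $G(e)^2\le n\sum_i\pi^e_t[i]h_t(i)^2$. Summing over the updates and substituting $\eta_j$ gives
\begin{equation}\label{eq:prod}
\sum_{t:L_t=j+1}\sum_i\big(\pi^U_t[i]-p^j_t[i]\big)h_t(i)
\le\frac{2n\ln N}{\beta_{j+1}}+\frac{\beta_{j+1}}4\sum_{t:L_t=j+1}\sum_i\pi^U_t[i]\,h_t(i)^2 .
\end{equation}

\emph{The left side.} Condition on the past, on $Z_t$ and on $L_t=j+1$. By (S1), the mean of $\hat y_t(i)$ is
\[
y_t(i)\Big(1-\frac{\beta_{j+1}}{p^{j+1}_t[i]+\beta_{j+1}}\Big).
\]
Also, $\sum_ip^j_t[i]\beta_j/(p^j_t[i]+\beta_j)\le k\beta_j$. The label is independent of the past and of $Z_t$, so the left side of \eqref{eq:prod} has expectation at least
\[
\gamma_{j+1}\big(R_j-V_{j+1}+\lambda_jV_j-\lambda_jk\beta_jH\big).
\]

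\emph{The right side.} We have $h_t(i)^2\le2\hat y_t(i)^2+2\lambda_j^2\beta_j/(p^j_t[i]+\beta_j)$. The quantities $L_t$, $\pi_t^U$ and $p^{j+1}_t$ are $\cG_{j+1}$-measurable. On $\{L_t=j+1\}$, condition (S2) gives
\[
\E[\hat y_t(i)^2\mid\cG_{j+1}]\le\frac{2p_t^{j+1}[i]}{(p_t^{j+1}[i]+\beta_{j+1})^2}\le\frac2{p_t^{j+1}[i]+\beta_{j+1}} .
\]
It matters here that the squares in \eqref{eq:prod} are weighted by the comparator, since $p^j_t$ need not be $\cG_{j+1}$-measurable. The last term of \eqref{eq:prod} thus has expectation at most
\[
\gamma_{j+1}\big(V_{j+1}+\tfrac12\beta_{j+1}\lambda_j^2V_j\big).
\]

Finally, $\beta_{j+1}\lambda_j\le1$. This is clear for $j=0$. For $1\le j<J$, minimality of $J$ gives $w_{j-1}>4\varepsilon$, and $\beta_{j+1}\lambda_j=4\varepsilon w_{j-1}^{-23/25}\le4\varepsilon/w_{j-1}$. Dividing by $\gamma_{j+1}$ and rearranging proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fair}}

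We need the following property of a single copy of the sampler.

\begin{lemma}\label{lem:balance}
\bal\ is valid with loss $0$. For every finite input sequence fixed in advance, the sum $D$ of $c(a)-c(p)$ over its calls satisfies $\E e^{\ip\theta D}\le e^{5000\|\theta\|_2^2}$ for all $\theta$.
\end{lemma}

The regret bound now follows from Theorem~\ref{thm:cascade}. Write $D_t=\sum_jD_t^j$, where $D^j_t$ collects the rounds with label $j$. Given $\cG_j$, the inputs of copy $j$ are fixed, and so are all $D_t^{j'}$ with $j'>j$. Lemma~\ref{lem:balance} gives $\E[e^{\ip\theta{D^j_t}}\mid\cG_j]\le e^{5000\|\theta\|_2^2}$. Conditioning successively on $\cG_0\supseteq\cG_1\supseteq\cdots$ proves \eqref{eq:subg}.

By Chernoff's bound, a given coordinate of $D_t$ exceeds $\alpha_t$ in absolute value with probability at most $2\exp(-\alpha_t^2/(20000M_t))\le\delta/(2mt^2)$. These probabilities sum to less than $\delta$ over all coordinates and all $t$. Every $p_s^{L_s}$ is the lottery of an admissible mixture. Hence $I_t\le D_t$ if $\cQ$ is roundwise fair, and $I_t=D_t$ if it is roundwise balanced. \hfill$\Box$

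\medskip
To prove Lemma~\ref{lem:balance} we first analyze the signer. The coupling and part (i) below are due to Aden-Ali \cite{adenali}, and we include proofs for completeness. Part (iii) is what allows the output to be used for learning.

\begin{lemma}\label{lem:signer}
The signer is well defined, $|\mu|<1$, and $\Prb(s=\pm1)=(1\pm\mu)/2$ given its state and input. For an input sequence fixed in advance:
\begin{enumerate}
\item[(i)] every prefix sum $S$ of the vectors $sv$ satisfies $\E e^{\ip\theta S}\le e^{18\sigma^2\|\theta\|_2^2}$;
\item[(ii)] $\E s=0$ at every step;
\item[(iii)] $\E[1/(1-|\mu|)]\le e^{2/\sigma}$ at every step.
\end{enumerate}
\end{lemma}

\begin{proof}
The two density ratios are $\exp(\mp\ip{Y^\ell}v/\sigma^2-\|v\|_2^2/(2\sigma^2))$. Their sum is at least $2e^{-1/2}>1$. Hence
\[
0<q^\pm_\ell\le\tfrac13\le q_\ell^++q^-_\ell ,
\]
so $(q^+_\ell,q^-_\ell)$ lies in the triangle with vertices $(\frac13,0)$, $(0,\frac13)$ and $(\frac13,\frac13)$. The set of marginals that admit the required coupling is convex, so it suffices to treat the case in which each pair is a vertex.

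Call $\ell$ two-sided at the last vertex. Otherwise let $\epsilon_\ell$ be its only possible nonzero move. With $\mathbf e_\ell$ denoting the unit vectors of $\mathbb R^3$, choose $(d_1,d_2,d_3)$ as follows, up to relabeling.
\begin{itemize}
\item No index is two-sided: uniformly among the three vectors $\epsilon_\ell\mathbf e_\ell$.
\item Only index $3$ is two-sided: $\epsilon_1\mathbf e_3$ with probability $\frac13$, and each of $(\epsilon_1,\epsilon_2,-\epsilon_1)$, $\epsilon_1\mathbf e_1$, $\epsilon_2\mathbf e_2$, $-\epsilon_1\mathbf e_3$ with probability $\frac16$.
\item Only indices $2,3$ are two-sided: uniformly among $(\epsilon_1,1,-1)$, $(\epsilon_1,-1,1)$, $\pm\mathbf e_2$, $\pm\mathbf e_3$.
\item All are two-sided: uniformly among the twelve vectors of $\{-1,0,1\}^3$ with sum $\pm1$.
\end{itemize}
Each choice has the required marginals and has sum $\pm1$. The conditional mean of $s$ is $\mu$, and $|\mu|<1$ because $0<q^\pm_\ell\le\frac13$.

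Now fix the inputs. Given the entire past, the move of $Y^\ell$ has a law that depends only on $Y^\ell$ and $v$. It satisfies detailed balance with respect to $\varphi$. Hence each $Y^\ell$ has law $\mathcal N(0,\sigma^2\mathrm{Id}_m)$ at every step.

The sum $S$ equals the three current vectors minus the three initial ones. It is therefore a sum of six vectors with this law, and H\"older's inequality gives (i). Replacing $Y^\ell$ by $-Y^\ell$ exchanges $q^+_\ell$ and $q_\ell^-$, which gives (ii). For (iii), note that
\[
1-|\mu|\ge\sum_\ell\big(\tfrac13-|q^+_\ell-q^-_\ell|\big)\ge\sum_\ell\min\{q^+_\ell,q^-_\ell\}
\ge\frac13\sum_\ell\exp\Big(-\frac{|\ip{Y^\ell}v|}{\sigma^2}-\frac1{2\sigma^2}\Big).
\]
Let $\zeta$ be a standard normal variable with distribution function $\Phi$. Convexity of $z\mapsto1/z$ yields
\[
\E\frac1{1-|\mu|}\le e^{1/(2\sigma^2)}\,\E e^{|\zeta|/\sigma}=2e^{1/\sigma^2}\Phi(1/\sigma)\le e^{1/\sigma^2}(1+1/\sigma)\le e^{2/\sigma}.\qedhere
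\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Fix a call and an action $b$. After Step 1, $\E x(b)=p(b)$. Given the state and input of a signer,
\begin{equation}\label{eq:mart}
\E\big[(x(b)\pm s2^{-r})\,\omega\big]=\sum_{s\in\{-1,1\}}\frac{1+s\mu}2\cdot\frac{x(b)\pm s2^{-r}}{1+s\mu}=x(b).
\end{equation}
So $x(b)W(b)$ is a martingale during the call, from any initial state. Its final value is $W\one\{a=b\}$, which proves (S1).

Now fix the input sequence. Let $\cH_r$ be generated by the grid shifts of all calls and by all randomness of the signers of levels greater than $r$. The whole sequence of vectors given to signer $r$ is $\cH_r$-measurable. Hence Lemma~\ref{lem:signer} applies to that signer conditionally on $\cH_r$.

Let $x_r$ and $W_r$ be the values of $x(b)$ and $W(b)$ just before level $r$ of the given call, and let $x_0,W_0$ be their final values. Both $x_r$ and $W_r$ are $\cH_r$-measurable, and $b$ belongs to at most one pair at level $r$. Part (ii) gives $\E[x_{r-1}\mid\cH_r]=x_r$, so $\Prb(a=b)=p(b)$. Using $\omega^2\le\omega/(1-|\mu|)$, then \eqref{eq:mart}, and then part (iii), we obtain
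\[
\E[x_{r-1}W_{r-1}^2\mid\cH_r]\le e^{2/\sigma_r}x_rW_r^2 .
\]
Since $\sum_{r\ge1}2/\sigma_r=(1+\sqrt2)/4<\ln2$, this proves (S2).

Finally, $D=D^\circ+\sum_r2^{1-r}S_r$. Here $S_r$ is the signed sum of signer $r$, and $D^\circ$ is the total error of Step 1. In call $\tau$ that error has mean zero and norm at most $|\cA|2^{-R}\le\tau^{-2}$. Thus $\|D^\circ\|_2\le2$, and Hoeffding's lemma gives $\E e^{\ip\theta{D^\circ}}\le e^{2\|\theta\|_2^2}$. The vectors $D^\circ$ and $S_{r'}$ for $r'>r$ are $\cH_r$-measurable. Conditioning successively on $\cH_1\supseteq\cH_2\supseteq\cdots$ and applying part (i) gives
\[
\ln\E e^{\ip\theta D}\le\Big(2+\sum_{r\ge1}18\sigma_r^24^{1-r}\Big)\|\theta\|_2^2=4610\,\|\theta\|_2^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:depth}}

We adapt the argument for batched bandits \cite{perchet,gao}. Let $T_j$ be the expected number of rounds with label at least $j$, so that $T_0=T$ and $T_M=0$. Fix $j<M$ and let $\Delta=1/(4\sqrt{T_{j+1}+1})$. Consider the instances with means $(\frac12+\Delta,\frac12)$ and $(\frac12,\frac12+\Delta)$. The divergence between their reward vectors is $\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le8\Delta^2$ per round.

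Condition on $L_t\ge j$. Then $a_t$ depends on rewards only through earlier rounds with label greater than $j$. By independence of the labels, the expected number of such rounds is at most $T_{j+1}$. The two laws of $a_t$ therefore have divergence at most $1/2$. By Pinsker's inequality, the probability of a wrong pull, averaged over the two instances, is at least $1/4$.

Summing over $t$ gives $\cR\ge\Delta T_j/4$, and hence $T_j+1\le(16\cR+1)\sqrt{T_{j+1}+1}$. Iterating from $j=M-1$ down to $0$ proves the claim. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:avg}}

In \thin\ we always have $q\ge1-\rho\ge1/2$. So the sampler is valid with loss $\rho$, and Theorem~\ref{thm:cascade} gives the regret bound. Since $I_t$ is the sum of the states of the copies, it suffices to show that each copy keeps $\|u\|_\infty\le B$ with probability at least $1-\delta/M_T$.

Fix $j$. Condition on the labels, on the data of rounds with label greater than $j$, and on the randomness of the copies with index greater than $j$. This fixes the trajectory of $Q^j$. The data of rounds with label $j$ remain independent, with their original laws. Hence the impacts $X_1,X_2,\dots$ of the actions $b$ drawn by copy $j$ are independent, have mean zero, and have norm at most $1$. There are at most $T$ of them. Put $\Sigma_\tau=\E X_\tau X_\tau^\top\preceq\mathrm{Id}$ and $\kappa=\rho/(2B)$.

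Let $u_\tau$ be the state after call $\tau$, and let $\E_\tau$ denote expectation given the earlier calls. The definition of $q$ gives
\[
u_\tau=(\mathrm{Id}-\kappa\Sigma_\tau)u_{\tau-1}+\xi_\tau+f_\tau,\qquad
\|f_\tau\|_2\le\kappa\,\E_\tau\big(|\ip{u_{\tau-1}}{X_\tau}|-B\big)_+ .
\]
Here $f_\tau$ is the effect of clipping on the drift, and $\xi_\tau=u_\tau-\E_\tau u_\tau$. We have $\|\xi_\tau\|_2\le2$ and $\E_\tau\xi_\tau\xi_\tau^\top\preceq\Sigma_\tau$.

Define the linear process $z_0=0$, $z_\tau=(\mathrm{Id}-\kappa\Sigma_\tau)z_{\tau-1}+\xi_\tau$. For $\|\theta\|_2\le1/2$, set $\theta_\tau=\theta$ and $\theta_{s-1}=(\mathrm{Id}-\kappa\Sigma_s)\theta_s$. Then
\[
\ip\theta{z_\tau}=\sum_{s\le\tau}\ip{\theta_s}{\xi_s},\qquad
\kappa\,\theta_s^\top\Sigma_s\theta_s\le\|\theta_s\|_2^2-\|\theta_{s-1}\|_2^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\E e^{\ip\theta{z_\tau}}\le e^{\|\theta\|_2^2/\kappa}$. Taking $\theta=\pm\rho v/4$ with $\|v\|_2\le1$ gives
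\begin{equation}\label{eq:thin}
\E\exp\Big(\frac\rho4\big(|\ip v{z_\tau}|-B+1\big)\Big)\le3e^{-\rho B/8}.
\end{equation}

Let $F_\tau=\kappa\,\E_\tau(|\ip{z_{\tau-1}}{X_\tau}|-B+1)_+$. We have $\kappa x_+\le e^{\rho x/4}$ because $\kappa\le\rho/4$, and $X_\tau$ is independent of $z_{\tau-1}$. So \eqref{eq:thin} gives $\E F_\tau\le3e^{-\rho B/8}$. By Markov's inequality and a union bound, with probability at least $1-6mTe^{-\rho B/8}=1-\delta/M_T$,
\[
\sum_\tau F_\tau\le1\qquad\text{and}\qquad\max_\tau\|z_\tau\|_\infty\le B-1 .
\]
If $\|u_{\tau-1}-z_{\tau-1}\|_2\le1$, then $\|f_\tau\|_2\le F_\tau$. The matrices $\mathrm{Id}-\kappa\Sigma_\tau$ are contractions, so on this event induction gives $\|u_\tau-z_\tau\|_2\le\sum_{s\le\tau}F_s\le1$. Hence $\|u_\tau\|_\infty\le B$ for all $\tau$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:avglower}}

Let $x_t$ be independent uniform signs. Acceptance has reward $1$ and impact $x_t$, and rejection has reward $0$ and impact $0$. One expert always accepts, the other always rejects, and all mixtures are admissible. If $A_t$ indicates acceptance, then $\cR(T)=\E\sum_{t\le T}(1-A_t)$.

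Let $\tau$ be the first time at which $|I_t|>\alpha$, or $T$ if there is no such time up to $T$. For $t\le\tau$,
\[
I_t^2-I_{t-1}^2=A_t(2I_{t-1}x_t+1)\ge2I_{t-1}x_t+1-(2\alpha+1)(1-A_t).
\]
Sum over $t\le\tau$ and take expectations. The terms $2I_{t-1}x_t$ contribute zero, and $\E\tau\ge T/2$. Thus $(\alpha+1)^2\ge T/2-(2\alpha+1)\cR(T)$. The claim follows because $(\alpha+1)^2\le T/4$ and $2\alpha+1\le3\alpha$. \hfill$\Box$

\section{Related Work}

Minimum-share constraints were studied in an asymptotic form by Li, Liu and Ji \cite{llj}, and in an ex-ante form for contextual bandits by Chen et al.\ \cite{chen}. Blum et al.\ \cite{blum} and Bechavod et al.\ \cite{bechavod} consider constraints on error rates. General methods for long-term constraints, which often also estimate the constraints, give violation bounds of order $\sqrt T$ or more \cite{ssf,sarkar,yu}. Zero violation is possible when some policy is strictly feasible, with a regret bound that grows as the margin shrinks \cite{llsy}. Equality constraints have no margin. We know of no earlier algorithm that combines $\sqrt T$ regret under adversarial bandit feedback with polylogarithmic realized violation of general, time-varying constraints.

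Online vector balancing against an oblivious adversary was developed in \cite{als,lss,krr,adenali}. Our signer is the walk of \cite{adenali}, which builds on \cite{lss}. Rounding one binary digit at a time is classical \cite{lsv} and was used online for fair scheduling in \cite{ajtai}. We add the importance weights, and the growing scales that keep their second moment bounded. The sampler \thin\ combines online thinning \cite{dwivedi} with the linear drift of \cite{als}.

\textbf{Comparison with Patil et al.\ \cite{patil} and Celis et al.\ \cite{celis}:} For fixed quotas below $1/k$, the rule of \cite{patil} is deterministic and has constant tolerance. In that case it is stronger than Theorem~\ref{thm:fair}. By the lower bound of \cite{krr}, constant tolerance is impossible in our generality. Celis et al.\ allow a polytope of group constraints but enforce it only ex ante. Taking the arms as experts and that polytope as $\cQ$, we enforce it at all times with regret $O(\sqrt{kT\ln k})$, even for adversarial rewards.

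\textbf{Comparison with off-policy and batched learning:} A single layer uses the \textsc{Prod} update \cite{cms} with implicit exploration \cite{neu}. Gabbianelli, Neu and Papini \cite{gnp} used these tools to bound off-policy regret by the coverage of the comparator under a fixed behavior policy. Our bonus has the form used in \textsc{Exp3.P} and \textsc{Exp4.P} \cite{auer,exp4p}. The new step is to chain such learners so that the bonus of one cancels the coverage term of the next. The doubly exponential schedule comes from batched stochastic bandits \cite{perchet,gao}. Consecutive batches do not suffice against an adversary, where $M$ batches force regret $\Omega(T/M)$ \cite{esfandiari}. Our layers are interleaved in time.

\section{Discussion and Future Work}

Linear constraints that hold ex ante in each round can be enforced on the realized actions at all times, with nearly optimal tolerance and no loss in the order of regret. Constraints that hold only over a population cost about $T/\alpha$. Theorem~\ref{thm:cascade} does not depend on what the sampler is designed to achieve, so other dependent sampling schemes that satisfy Definition~\ref{def:sampler} can be used under bandit feedback in the same way.

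Several questions remain. We do not know whether the factor $\sqrt{\log\log t}$ in the tolerance is necessary. Our regret bounds hold in expectation, and the running time grows with $N$, as it does for \textsc{Exp4}. We also assume that $\cQ$ is given and that impacts are visible before acting. Notions such as equalized odds, where the impact depends on a label revealed later, are not covered.

\end{document}
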